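# Compressed Sensing with 1D Total Variation: A Short Proof via Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genzel, März, and Seidel proved that total variation minimization recovers a signal in $\mathbb R^n$ with $s$ jumps and separation constant $\Delta$ from $m\gtrsim \Delta^{-1}s\log^2(n)$ Gaussian measurements. Starting from Gordon's escape theorem, as they do, we prove this result in about one page. The idea is to slice a descent direction into the intervals that make up its level sets and to count their endpoints. No wavelets, dual vectors, covering numbers, or auxiliary optimization problems are needed. With one additional maximal inequality, the same argument gives the better rate $m\gtrsim s\log(en/s)+s/\sqrt\Delta$, uniformly over all such signals.

**MSC classes.** 94A12, 94A20, 60G15.

## 1 Introduction

*Compressed sensing* [CRT06; Don06] uses the structure of a signal $x^*\in\mathbb R^n$ to reconstruct it from linear measurements $y=Ax^*$, where $A\in\mathbb R^{m\times n}$ and $m\ll n$. A basic structural assumption is that $x^*$ is piecewise constant. Its *discrete gradient*, given by $[\nabla x^*]_j=x^*_{j+1}-x^*_j$ for $j=1,\dots,n-1$, is then sparse. Following the total variation (TV) model of [ROF92], one attempts to recover $x^*$ by solving

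$$
\min_{x\in\mathbb R^n}\|\nabla x\|_1\quad\text{subject to}\quad Ax=y. \tag{TV-1}
$$

For Gaussian $A$, the number of measurements that this program needs depends on where the jumps of $x^*$ lie. Genzel, März, and Seidel [GMS22] showed that it is nearly linear in the number of jumps when these are well separated. Their proof is a long multiscale construction, which prompts the following question:

> *Is there an elementary property of the descent directions of TV that explains why well-separated jumps are easy to recover?*

### 1.1 Prior Art

Cai and Xu [CX15] proved that on the order of $\sqrt{sn}\log(n)$ Gaussian measurements suffice to recover all signals with $s$ jumps, and that the order $\sqrt{sn}$ is necessary. The theorem of [GMS22] avoids this barrier for separated signals by bounding the Gaussian mean width of the descent cone. Its proof passes to a dual least-squares problem, arranges the jumps in a binary tree, and builds an adapted Haar basis. It then constructs a dual vector level by level, and inserts artificial jumps to balance the tree.

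The same cone governs TV *denoising* at small noise levels [OH16], so the statistical literature offers other routes to the theorem. In particular, the risk bound of Guntuboyina, Lieu, Chatterjee, and Sen [GLCS20, Thm. 2.2], proved with metric entropy, already implies that the squared width is at most of order $\Delta^{-1}s\log(en/s)$. Lin et al. [LSRT16] analyze the denoising error by splitting off a piecewise monotone part. Ortelli and van de Geer [OvdG21], building on [DHL17], combine projections with a vector that interpolates the signs of the jumps. The relevance of the harmonic mean of the segment lengths is also known in this setting [vdG18].

Closest to our work, and the shortest earlier route that we know, are the pointwise analyses of Zhang [Zha19], Zhang and Chatterjee [ZC22], and Chatterjee [Cha24]. Zhang uses the same distances $d_k$ and the same maximum over interval sums as we do. After optimizing the regularization parameter, his error bound [Zha19, Cor. 3.2] has the same order as our first bound in (2.5). Chatterjee derives pointwise bounds by summing the optimality conditions of the denoiser over a component of one of its level sets. The three cases that arise there correspond to our three classes of intervals. Table 1 summarizes these routes.

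| Route | What it needs in order to bound the width |
|---|---|
| [GMS22] | Polar bound, binary tree, adapted Haar basis, recursive dual vector, balancing |
| [GLCS20] | Description and decomposition of the tangent cone, metric entropy bounds |
| [DHL17; OvdG21] | Projections, artificial jumps, interpolating dual vector, tuning parameter |
| [Zha19; ZC22; Cha24] | Optimality conditions of a denoiser, pointwise bounds, tuning parameter, passage from risk to width |
| This paper | Coarea formula, Cauchy–Schwarz, maximum of finitely many Gaussians |

**Table 1.** Routes to a mean-width bound for 1D TV. The three middle rows were developed for denoising.

### 1.2 Our Contributions and Overview

1. We give a short proof of the main theorem of [GMS22] (Theorem 2.2) and of the underlying width bound (Theorem 2.4). The complete argument is in Subsections 4.1 and 4.2. The hypothesis $\Delta\ge 8s/n$ of [GMS22] is not needed.

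2. The key step is deterministic: every descent direction of unit length is a combination of normalized interval indicators whose coefficients have small $\ell^1$-norm (Lemma 4.2). This applies to every vector of the cone, whereas the pointwise analyses concern the minimizer of a penalized problem. As a result, optimality conditions, duality, and the tuning parameter all disappear.

3. A separate refinement improves the sampling rate and makes it uniform (Theorem 2.5). It is not used in the proof of the main theorem.

Our tools are classical. The slicing is a discrete case of the coarea formula [FR60], with level sets split into connected components as in [ACMM01]. Bounding the width of a cone by placing its unit vectors in a multiple of a simple convex hull follows Rudelson and Vershynin [RV08]. We have not seen Lemma 4.2 or the rate of Theorem 2.5 in the literature.

### 1.3 Notation

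We write $[n]=\{1,\dots,n\}$, and the symbols $\lesssim$ and $\gtrsim$ hide universal constants. Logarithms are natural, and $[t]_+=\max\{t,0\}$. Throughout, $g$ is a standard Gaussian vector in $\mathbb R^n$.

An *interval* is a set $I=\{p+1,\dots,q\}$ with integers $0\le p<q\le n$. We call $p$ and $q$ its *endpoints* and put $\partial I=\{p,q\}$. Thus $j\in\partial I$ means that $I$ contains exactly one of $j$ and $j+1$. The set of all intervals is $\mathcal I$, the indicator vector of $I$ is $\mathbf 1_I$, and $h(I):=\sum_{k\in I}h_k$ for $h\in\mathbb R^n$.

## 2 Main Results

Subsection 2.1 describes the signal model, and Subsection 2.2 states the recovery theorem. Subsection 2.3 reduces it to a width bound and outlines the proof. Subsection 2.4 contains the refinement.

### 2.1 Gradient-Sparse Signals

Let $x^*\in\mathbb R^n$ have $s\ge1$ jumps, so that $n\ge2$. Write

$$
S:=\operatorname{supp}(\nabla x^*)=\{\nu_1<\dots<\nu_s\},\qquad \nu_0:=0,\qquad \nu_{s+1}:=n.
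$$

For $i\in[s+1]$, the $i$-th *segment* is the interval $\{\nu_{i-1}+1,\dots,\nu_i\}$. Its length is $n_i:=\nu_i-\nu_{i-1}$.

**Definition 2.1** (Separation constant, [GMS22]). The signal $x^*$ is *$\Delta$-separated*, where $\Delta>0$, if $n_i\ge \Delta n/(s+1)$ for all $i\in[s+1]$.

Since the lengths sum to $n$, this forces $\Delta\le1$. Our bounds depend on the signal only through

$$
\lambda:=2\sum_{i=1}^{s+1}\log(en_i)\qquad\text{and}\qquad \kappa:=\Big(\sum_{i=1}^{s+1}\frac n{n_i}\Big)^{1/2}. \tag{2.1}
$$

Concavity of the logarithm and $\Delta$-separation give, respectively,

$$
\lambda\le 2(s+1)\log\Big(\frac{en}{s+1}\Big)\qquad\text{and}\qquad \kappa\le\frac{s+1}{\sqrt\Delta}. \tag{2.2}
$$

### 2.2 TV Minimization for Exact Recovery

The following statement is [GMS22, Thm. 2.5] without its assumption $\Delta\ge8s/n$.

**Theorem 2.2** (Exact recovery). *Let $x^*\in\mathbb R^n$ be $\Delta$-separated with $s\ge1$ jumps, and let $u>0$. Suppose that $A\in\mathbb R^{m\times n}$ has independent standard Gaussian entries and that*

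$$
m\gtrsim \frac1\Delta\cdot s\log^2(n)+u^2. \tag{2.3}
$$

*Then $x^*$ is the unique solution of (TV-1) with $y=Ax^*$, with probability at least $1-e^{-u^2/2}$.*

### 2.3 The Geometry of Recovery

For every $v\in\mathbb R^n$, the triangle inequality yields

$$
\|\nabla(x^*+v)\|_1-\|\nabla x^*\|_1\ \ge\ \|[\nabla v]_{S^c}\|_1-\|[\nabla v]_S\|_1,
$$

where $S^c=[n-1]\setminus S$. Hence every $v$ with $\|\nabla(x^*+v)\|_1\le\|\nabla x^*\|_1$ belongs to the cone

$$
\mathcal C_S:=\big\{v\in\mathbb R^n:\ \|[\nabla v]_{S^c}\|_1\le\|[\nabla v]_S\|_1\big\}, \tag{2.4}
$$

which is familiar from the null space property [CX15]. We measure the size of a cone $\mathcal C\neq\{0\}$ by its *conic mean width*

$$
w(\mathcal C):=\mathbb E\sup_{v\in\mathcal C,\ \|v\|_2=1}\langle g,v\rangle .
$$

As in [GMS22], the link to recovery is Gordon's escape theorem [Gor88], a general fact about Gaussian matrices.

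**Proposition 2.3** ([Tro15, Prop. 3.3]). *Let $\mathcal C\subset\mathbb R^n$ be a cone, which need not be convex, and let $A\in\mathbb R^{m\times n}$ have independent standard Gaussian entries. For $u>0$, with probability at least $1-e^{-u^2/2}$,*

$$
\inf_{v\in\mathcal C,\ \|v\|_2=1}\|Av\|_2\ \ge\ \sqrt{m-1}-w(\mathcal C)-u .
$$

*In particular, $\mathcal C\cap\ker A=\{0\}$ on this event if $m>(w(\mathcal C)+u)^2+1$.*

The difficulty lies in estimating the width. Since $\mathcal C_S$ contains the descent cone of TV at $x^*$, the next result includes [GMS22, Thm. 2.10].

**Theorem 2.4** (Mean-width bound). *If $x^*\in\mathbb R^n$ is $\Delta$-separated with $s\ge1$ jumps, then*

$$
w^2(\mathcal C_S)\ \le\ 12(\lambda+\kappa)\log(n)\ \lesssim\ \frac1\Delta\cdot s\log^2(n). \tag{2.5}
$$

Here is the idea of the proof. Slice $v\in\mathcal C_S$ horizontally into intervals. Each endpoint of a slice contributes to one side of the inequality in (2.4), depending on whether it lies at a jump of $x^*$. Slices with one endpoint of each kind contribute equally to both sides and cancel. So the slices with no endpoint at a jump have at most the total thickness of those with two. That thickness is small, because a slice with both endpoints at jumps covers a whole segment. This accounts for $\kappa$. The slices that do end at a jump are controlled by a harmonic sum, which accounts for $\lambda$.

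### 2.4 Refinements

The factor $\log(n)$ in the middle of (2.5) comes from a maximum over all intervals. It can be removed by taking, at each point, the maximum over only those intervals that contain the point.

**Theorem 2.5** (Improved rate and uniform recovery). *For every nonempty $S\subset[n-1]$,*

$$
w(\mathcal C_S)\le4\big(\sqrt\lambda+\sqrt\kappa\big). \tag{2.6}
$$

*Moreover, let $s\in[n-1]$, $\Delta\in(0,1]$, and $u>0$. If $A\in\mathbb R^{m\times n}$ has independent standard Gaussian entries and*

$$
m\gtrsim s\log\Big(\frac{en}s\Big)+\frac s{\sqrt\Delta}+u^2, \tag{2.7}
$$

*then with probability at least $1-e^{-u^2/2}$, the program (TV-1) recovers all $\Delta$-separated signals with $s$ jumps simultaneously.*

**Remark 2.6.**

1. Every signal with $s$ jumps is $\Delta$-separated for $\Delta=(s+1)/n$. For this value, (2.7) becomes $m\gtrsim\sqrt{sn}+u^2$, which matches the order of the lower bound in [CX15].

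2. Separation enters our proofs only through (2.2). Theorems 2.2, 2.4, and 2.5 therefore also hold under the averaged condition $\frac1{s+1}\sum_i n/n_i\le(s+1)/\Delta$ proposed in [GMS22, Subsec. 2.5], with no further assumptions.

3. The stable and robust recovery guarantee of [GMS22] uses separation only through the width bound. Theorem 2.4 can therefore replace the tree construction there as well.

## 3 Conclusion and Outlook

The descent directions of TV at a well-separated signal are effectively sparse in the dictionary of normalized interval indicators. This dictionary has only $n(n+1)/2$ elements and does not depend on the signal, so a near-linear sampling rate follows at once.

The coarea formula holds on any graph. What is special to one dimension is that connected sets are few and that each has two boundary points. It would be interesting to know on which other graphs a similar count gives useful sampling rates.

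## 4 Proofs

### 4.1 Proof of Theorem 2.4

#### Step 1: Slicing a Vector into Intervals

**Lemma 4.1** (Coarea formula). *Let $v\in\mathbb R^n$ and put $v_0=v_{n+1}=0$. There are real coefficients $(c_I)_{I\in\mathcal I}$ such that, for $k\in[n]$ and $0\le j\le n$,*

$$
v=\sum_I c_I\mathbf 1_I,\qquad |v_k|=\sum_{I:\,k\in I}|c_I|,\qquad |v_{j+1}-v_j|=\sum_{I:\,j\in\partial I}|c_I|. \tag{4.1}
$$

*Proof.* Suppose first that $v$ has entries in $\{-1,0,1\}$. Put $c_I=\pm1$ if $I$ is a maximal run of entries equal to $\pm1$, and $c_I=0$ otherwise. The first two identities are clear. The third holds because exactly $|v_{j+1}-v_j|\in\{0,1,2\}$ of these runs have the endpoint $j$.

For general $v$ and $t>0$, let $v^t_k=\operatorname{sign}(v_k)$ if $|v_k|>t$, and $v_k^t=0$ otherwise. Then $v=\int_0^\infty v^t\,dt$. Let $c_I^t$ be the coefficients of $v^t$ just defined, and put $c_I=\int_0^\infty c_I^t\,dt$. Whenever they are nonzero, the numbers $v_k^t$, $v_{j+1}^t-v_j^t$, and $c_I^t$ have the sign of $v_k$, of $v_{j+1}-v_j$, and of $v$ on $I$, respectively. None of them changes sign with $t$, so absolute values commute with their integrals. Integrating the identities for $v^t$ gives (4.1). ∎

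#### Step 2: Counting Endpoints

**Lemma 4.2.** *If $v\in\mathcal C_S$ and $\|v\|_2=1$, the coefficients of Lemma 4.1 satisfy*

$$
\sum_I|c_I|\sqrt{|I|}\ \le\ \sqrt\kappa+\sqrt\lambda .
$$

*Proof.* The second identity in (4.1) and Cauchy–Schwarz give, for every $h\in[0,\infty)^n$,

$$
\sum_I|c_I|\,h(I)=\sum_{k=1}^n h_k|v_k|\le\|h\|_2. \tag{4.2}
$$

For $r=0,1,2$, let $\mathcal I_r$ consist of the intervals with exactly $r$ endpoints in $S\cup\{0,n\}$, and put $M_r=\sum_{I\in\mathcal I_r}|c_I|$. By the third identity in (4.1) and the definition of $\mathcal C_S$,

$$
2M_0+M_1=\sum_{j\in S^c}|v_{j+1}-v_j|\ \le\sum_{j\in S\cup\{0,n\}}|v_{j+1}-v_j|=M_1+2M_2 .
$$

Hence $M_0\le M_2$.

*Intervals in $\mathcal I_0$.* Let $h$ equal $1/n_i$ on the $i$-th segment. Every $I\in\mathcal I_2$ contains a whole segment, so $h(I)\ge1$. By (4.2),

$$
M_0\le M_2\le\|h\|_2=\kappa/\sqrt n. \tag{4.3}
$$

Taking $h=(1,\dots,1)$ in (4.2) gives $\sum_I|c_I||I|\le\sqrt n$. Thus, by Cauchy–Schwarz,

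$$
\sum_{I\in\mathcal I_0}|c_I|\sqrt{|I|}\le\Big(M_0\sum_I|c_I||I|\Big)^{1/2}\le\sqrt\kappa .
$$

*Intervals in $\mathcal I_1\cup\mathcal I_2$.* Let $d_k$ be the length of the shortest such interval that contains $k$. On the $i$-th segment, $d_k=\min\{k-\nu_{i-1},\,\nu_i+1-k\}$, which takes each value in $[n_i]$ at most twice. Therefore $\sum_k1/d_k\le\lambda$. For $h_k=d_k^{-1/2}$, every $I\in\mathcal I_1\cup\mathcal I_2$ satisfies $h(I)\ge\sqrt{|I|}$, since $d_k\le|I|$ on $I$. By (4.2),

$$
\sum_{I\in\mathcal I_1\cup\mathcal I_2}|c_I|\sqrt{|I|}\le\|h\|_2\le\sqrt\lambda .
$$

Adding the two bounds proves the lemma. ∎

#### Step 3: Bounding the Conic Mean Width

By Lemmas 4.1 and 4.2, every unit vector $v\in\mathcal C_S$ satisfies

$$
\langle g,v\rangle=\sum_Ic_I\,g(I)\le\big(\sqrt\kappa+\sqrt\lambda\big)\max_{I\in\mathcal I}\frac{|g(I)|}{\sqrt{|I|}} .
$$

Each $g(I)/\sqrt{|I|}$ is standard Gaussian. The expected maximum of the absolute values of $K$ standard Gaussians, independent or not, is at most $\sqrt{2\log(2K)}$. Here $2K=n(n+1)\le n^3$, so

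$$
w^2(\mathcal C_S)\le6\log(n)\big(\sqrt\kappa+\sqrt\lambda\big)^2\le12(\lambda+\kappa)\log(n).
$$

The second inequality in (2.5) follows from (2.2), since $s\ge1$, $n\ge2$, and $\Delta\le1$. ∎

### 4.2 Proof of Theorem 2.2

By Theorem 2.4, condition (2.3) with a sufficiently large universal constant implies $m>(w(\mathcal C_S)+u)^2+1$. Proposition 2.3 then gives $\mathcal C_S\cap\ker A=\{0\}$ with probability at least $1-e^{-u^2/2}$. On this event, let $x$ satisfy $Ax=y$ and $\|\nabla x\|_1\le\|\nabla x^*\|_1$. Then $x-x^*\in\mathcal C_S\cap\ker A$, and so $x=x^*$. ∎

### 4.3 Proof of Theorem 2.5

We use the classical line-crossing bound for random walks in the following form.

**Lemma 4.3.** *For $k\in[n]$ and $a,b>0$,*

$$
\mathbb P\big[\,|g(I)|>a+b|I|\ \text{ for some interval } I\ni k\,\big]\le4e^{-ab}.
$$

*Proof.* Let $(W_j)_{j\ge0}$ be a random walk with $W_0=0$ and independent standard Gaussian steps. Then $\exp(2bW_j-2b^2j)$ is a nonnegative martingale of mean one. Doob's maximal inequality gives

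$$
\mathbb P[\,W_j>a/2+bj\text{ for some }j\,]\le e^{-ab}.
$$

Split $I\ni k$ into its indices up to $k$ and its indices beyond $k$. If $|g(I)|>a+b|I|$, one of the two parts $J$ satisfies $|g(J)|>a/2+b|J|$. Now $g(J)$ is a value of the walk with steps $g_k,g_{k-1},\dots$ or of the walk with steps $g_{k+1},g_{k+2},\dots$. A union bound over the two walks and the two signs proves the claim. ∎

*The width bound.* Let $d_k$ be as in the proof of Lemma 4.2, and put $\tau=\sqrt{n/\kappa}$. We introduce local maximal averages, of a kind also used in [Cha24]:

$$
\alpha_k:=\max_{I\ni k,\ |I|\ge d_k}\frac{|g(I)|}{|I|},\qquad \beta_k:=\max_{I\ni k}\frac{[\,|g(I)|-\tau\,]_+}{|I|}.
$$

For $t>0$, apply Lemma 4.3 with $(a,b)=(td_k/2,\,t/2)$ and with $(a,b)=(\tau,t)$. This yields

$$
\mathbb P[\alpha_k>t]\le4e^{-d_kt^2/4},\qquad \mathbb P[\beta_k>t]\le4e^{-\tau t}.
$$

Integration against $2t\,dt$ gives $\mathbb E\alpha_k^2\le16/d_k$ and $\mathbb E\beta_k^2\le8/\tau^2$. By Jensen's inequality,

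$$
\mathbb E\|\alpha\|_2\le4\sqrt\lambda,\qquad \mathbb E\|\beta\|_2\le\sqrt{8\kappa}.
$$

The definitions imply $|g(I)|\le\alpha(I)$ for $I\in\mathcal I_1\cup\mathcal I_2$, and $|g(I)|\le\beta(I)+\tau$ for $I\in\mathcal I_0$. For every unit vector $v\in\mathcal C_S$, the bounds (4.2) and (4.3) therefore give

$$
\langle g,v\rangle\le\sum_I|c_I||g(I)|\le\|\alpha\|_2+\|\beta\|_2+\tau M_0\le\|\alpha\|_2+\|\beta\|_2+\sqrt\kappa .
$$

Taking the supremum over $v$ and then the expectation proves (2.6), since $\sqrt8+1<4$.

*Uniform recovery.* By (2.2) and (2.6), the gradient support $S$ of any $\Delta$-separated signal with $s$ jumps satisfies

$$
w^2(\mathcal C_S)\lesssim s\log(en/s)+s/\sqrt\Delta .
$$

There are at most $\binom{n-1}s\le(en/s)^s$ such supports. Apply Proposition 2.3 to each $\mathcal C_S$, with $u$ replaced by $(u^2+2s\log(en/s))^{1/2}$. Under (2.7), a union bound shows that all these cones meet $\ker A$ only at the origin, with probability at least $1-e^{-u^2/2}$. Recovery follows as in Subsection 4.2. ∎
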